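# Sequentially weighted ℓ¹ penalties and minimax estimation over solid classes in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression on an orthonormal basis, with Gaussian noise of known variance and quadratic loss. We study ℓ¹ penalized estimators in which the weight of each coefficient is computed from the preceding ones. On every class that is stable under shrinkage of the coefficients, one of these estimators is minimax up to an absolute constant. It is minimax up to a factor $1+o(1)$ whenever the minimax risk is of larger order than the ideal risk of an oracle, and a variational formula then gives the exact constant. In particular, for any family $\mathcal S$ of supports of size at most $k=o(\log|\mathcal S|)$, the minimax risk is $(2+o(1))\sigma^2\log|\mathcal S|/n$. The upper bound extends to inverse problems in their singular basis.

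**Résumé**

**Pénalités ℓ¹ à poids séquentiels et estimation minimax sur les classes solides.** En régression gaussienne de variance connue, sur une base orthonormée et pour la perte quadratique, nous montrons que toute classe solide admet une pénalité ℓ¹ à poids séquentiels qui est minimax à une constante absolue près. Lorsque le risque idéal est négligeable devant le risque minimax, nous obtenons la constante asymptotique exacte.

## 1. Introduction

An ℓ¹ penalty adapts to sparsity without being told its degree. Theorem 1 of Loubes [13], which builds on [14], expresses this for least squares on an orthonormal basis. One choice of the smoothing parameter gives the rate $n^{-2s/(2s+1)}$, up to a logarithm, on all the balls $\sum_j|\theta_j|^{2/(2s+1)}\le M$. The logarithm is missing from the statement printed in [13], but it is present in the minimax risk [4].

Exact constants on such balls are now well understood. They were computed in [4] and attained adaptively by hard thresholding in [1]. Jiang and Zhang [9] attain them by soft thresholding on strong and weak ℓ^p balls, and Su and Candès [19] by a sorted ℓ¹ penalty on sparse vectors. All these classes are invariant under permutations.

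Less is known for a general *solid* class, that is, one which is stable under sign changes and shrinkage of the coefficients. Linear rules are nearly minimax if the class is quadratically convex [5]. Otherwise, thresholding is minimax within a logarithmic factor [3]. Local entropy gives the minimax risk of star-shaped classes up to unspecified constants [18], and near-optimal fast estimators exist for symmetric norm balls [16].

This Note extends the exact theory to all solid classes. We assume Gaussian noise of known variance and use quadratic loss. We keep the criterion of [13], but each weight now depends on the preceding coefficients through a set function $\pi$. In the direct model we prove the following.

- For every estimator, some $\pi$ matches its maximal risk on all solid classes simultaneously, up to a factor $1+\varepsilon$. The remainder is a multiple of the ideal risk plus $\sigma^2/n$ (Theorem 2).
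- A variational formula gives the order of the minimax risk of every solid class. It gives the exact constant when the ideal risk is negligible in comparison (Theorem 3). We evaluate it for arbitrary families of supports (Theorem 4).
- One explicit choice of $\pi$, computable in $O(n^2)$ operations, serves all permutation invariant solid classes (Theorem 5). For the balls of [13] it yields the minimax constant with an exponentially small failure probability.

To our knowledge, exact constants were not available for general solid classes, nor for general families of supports. For a general class, $\pi$ comes from a duality argument and we make no claim of computational efficiency. Density estimation is not considered.

Section 2 describes the procedure and proves a general inequality. Section 3 proves its converse in the direct model and gives the applications, the last of which concerns inverse problems.

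## 2. Estimation procedure with sequential ℓ¹ weights

We observe $y_i=\Phi(f_0)(t_i)+\epsilon_i$ for $i=1,\dots,n$, with independent $N(0,\sigma^2)$ errors. Let $(\varphi_j)$ and $(\psi_j)$ be orthonormal bases for the empirical scalar product, with $\Phi\varphi_j=b_j\psi_j$ and $b_j>0$. If $f_0=\sum_j\theta_j\varphi_j$, then

$$x_j:=\langle y,\psi_j\rangle_n/b_j=\theta_j+\sigma_jz_j,\qquad \sigma_j=\eta/b_j,\qquad \eta=\sigma/\sqrt n,$$

where the $z_j$ are independent $N(0,1)$. The error $\|\hat f-f_0\|_n$ equals the Euclidean norm $\|\hat\theta-\theta\|$. In the direct model $\sigma_j=\eta$ for all $j$. In this section the indices are ordered so that $\sigma_1\ge\dots\ge\sigma_n$.

We write $a\preceq\theta$ if $|a_j|\le|\theta_j|$ for all $j$, and $\theta_B$ for the restriction of $\theta$ to $B$. The letter $C$ denotes absolute constants unless stated otherwise. The *ideal risk* is

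$$I(\theta)=\sum_j\min(\theta_j^2,\sigma_j^2).$$

Let $\pi$ assign a number $\pi(B)\in[0,1]$ to each nonempty $B\subset\{1,\dots,n\}$. For $j=1,\dots,n$, define successively

$$w_j=\sum_{B\ni j}\pi(B)\prod_{i\in B,\ i<j}v_i,\qquad \lambda_j=\sqrt{2\log_+(1/w_j)},$$

$$u_j=\min\{(|x_j|/\sigma_j-2)_+,\ \lambda_j\},\qquad v_j=\exp(u_j^2/2-2). \tag{1}$$

A large coefficient thus lowers the weights of the later indices that share a set $B$ with it. The estimator is

$$\hat\theta^\pi=\arg\min_{\alpha\in\mathbb R^n}\Big\{\sum_j(x_j-\alpha_j)^2+2\sum_j\sigma_j\lambda_j|\alpha_j|\Big\}, \tag{2}$$

with $\hat\theta^\pi_j=0$ when $\lambda_j=\infty$. Weights on subsets come from model selection [2]. The recursion borrows from prediction with specialists [8] and from α-investing [6].

The risk is governed by the following quantities:

$$G_\pi=\Big\{a\in\mathbb R^n:\ \sum_{j\in B}\frac{a_j^2}{\sigma_j^2}\le2\log\frac1{\pi(B)}+4|B|\ \text{ for all }B\neq\emptyset\Big\},$$

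$$\rho_\pi(\theta)=\max\{\|a\|:\ a\preceq\theta,\ a\in G_\pi\},\qquad \kappa_\pi=\sum_B\pi(B)\max_{j\in B}\sigma_j^2 .$$

**Theorem 1.** *For every $\pi$ and every $\theta\in\mathbb R^n$,*

$$\big(\mathbf E\|\hat\theta^\pi-\theta\|^2\big)^{1/2}\le\rho_\pi(\theta)+6\sqrt{I(\theta)+\kappa_\pi}. \tag{3}$$

*Moreover, for every $q>0$, with probability at least $1-2e^{-q}$,*

$$\|\hat\theta^\pi-\theta\|\le\rho_\pi(\theta)+6\sqrt{I(\theta)+\kappa_\pi}+6\sigma_1\sqrt q. \tag{4}$$

If $\pi$ gives mass $1/n$ to each singleton and vanishes elsewhere, then $\lambda_j=\sqrt{2\log n}$ and we recover the regression estimators of [13]. In the direct model, for every nonempty $B$,

$$\rho_\pi^2(\theta)\le\|\theta_{B^c}\|^2+2\eta^2\log(1/\pi(B))+4\eta^2|B|. \tag{5}$$

So (3) contains a model selection bound, with constant 1 on the bias and 2 on the code length. The bound of [2] carries a multiplicative constant, and exponential weighting [12] has constant 4 on the code length.

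The proof starts with a deterministic property of the recursion.

**Lemma 1.** *Run (1) with arbitrary finite numbers $u_j\in[0,\lambda_j]$. Then $(\sigma_ju_j)_j\in G_\pi$, and*

$$w_j(v_j-1)\le1\quad\text{for all }j,\qquad \sum_j\sigma_j^2w_j(1-v_j)\le\kappa_\pi. \tag{6}$$

*Proof.* If $w_j\le1$, then $w_jv_j\le e^{-2}$. If $w_j>1$, then $v_j=e^{-2}$. The first inequality in (6) follows.

Put $W_j(B)=\pi(B)\prod_{i\in B,\,i\le j}v_i$, so that $w_j=\sum_{B\ni j}W_{j-1}(B)$. For $B\ni j$, we have $W_j(B)\le w_jv_j\le1$ in the first case and $W_j(B)\le W_{j-1}(B)$ in the second. By induction $W_n(B)\le1$ for all $B$, which means that $(\sigma_ju_j)_j\in G_\pi$.

Finally, for each $m$,

$$\sum_{j\le m}w_j(1-v_j)=\sum_B\big(W_0(B)-W_m(B)\big)\le\sum_{B:\ \min B\le m}\pi(B).$$

Multiply by $\sigma_m^2-\sigma_{m+1}^2\ge0$, with $\sigma_{n+1}=0$, and sum over $m$. ∎

*Proof of Theorem 1.* Write $I=I(\theta)$ and $A=\{j:|\theta_j|>\sigma_j\}$. The estimator soft-thresholds $x_j$ at $\sigma_j\lambda_j$. Set $a_j=\min(|\theta_j|,\sigma_ju_j)$. By Lemma 1, $\|a\|\le\rho_\pi(\theta)$.

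For $j\in A$, the quantity $\min(|x_j|,\sigma_j\lambda_j)$ is at most $\sigma_j(u_j+2)$ and at most $|\theta_j|+\sigma_j|z_j|$. Hence

$$|\hat\theta_j^\pi-\theta_j|\le\sigma_j|z_j|+\min(|x_j|,\sigma_j\lambda_j)\le a_j+2\sigma_j(1+|z_j|).$$

For $j\notin A$, soft thresholding is nondecreasing and 1-Lipschitz, so $|\hat\theta^\pi_j-\theta_j|\le|\theta_j|+\sigma_j(|z_j|-\lambda_j)_+$. Therefore

$$\|\hat\theta^\pi-\theta\|\le\rho_\pi(\theta)+2\sqrt I+2\sqrt U+\sqrt V, \tag{7}$$

where $U=\sum_{j\in A}\sigma_j^2z_j^2$ and $V=\sum_{j\notin A}\sigma_j^2(|z_j|-\lambda_j)_+^2$.

For $z\sim N(0,1)$ and $\lambda\ge0$, the inequality $(r+\lambda)^2\ge r^2+\lambda^2$ for $r\ge0$ gives

$$\mathbf E(|z|-\lambda)_+^2\le e^{-\lambda^2/2},\qquad \mathbf Ee^{(|z|-\lambda)_+^2/4}\le1+(\sqrt2-1)e^{-\lambda^2/2}. \tag{8}$$

Let $\mathbf E_j$ denote expectation given $z_1,\dots,z_{j-1}$. These variables determine $w_j$ and $\lambda_j$, and $e^{-\lambda_j^2/2}\le w_j$. For $j\notin A$ we have $u_j\le(|z_j|-1)_+$. Direct integration gives $\mathbf Ee^{(|z|-1)_+^2/2}<1.17$, so $\mathbf E_jv_j\le1/6$. By (6),

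$$\sum_{j\notin A}\sigma_j^2w_j(1-v_j)\le I+\kappa_\pi. \tag{9}$$

It follows that $\mathbf EV\le\sum_{j\notin A}\sigma_j^2\mathbf Ew_j\le\frac65(I+\kappa_\pi)$. Since $\mathbf EU\le I$, inequality (7) implies (3).

We turn to (4). Let $j\notin A$. If $w_j\le1$, then $e^{w_jv_j}\le1+2w_jv_j$. Otherwise $v_j=e^{-2}$. In both cases $\mathbf E_je^{w_j(v_j-1)}\le e^{-w_j/2}$. By (8) and the Cauchy–Schwarz inequality, the variable

$$\xi_j=(|z_j|-\lambda_j)_+^2+4w_j(v_j-1)$$

satisfies $\mathbf E_je^{\xi_j/8}\le1$. By Jensen's inequality, so does $\sigma_j^2\xi_j/\sigma_1^2$. Markov's inequality and (9) now give $V\le4(I+\kappa_\pi)+8\sigma_1^2q$ with probability at least $1-e^{-q}$. By Gaussian concentration, $\sqrt U\le\sqrt I+\sigma_1\sqrt{2q}$ with probability at least $1-e^{-q}$. Inserting both bounds in (7) proves (4). ∎

## 3. Application to minimax estimation problems

A class $\Theta\subset\mathbb R^n$ is solid if $\theta\in\Theta$ and $a\preceq\theta$ imply $a\in\Theta$. We assume that $\Theta$ contains a nonzero vector. For an estimator $T$, set

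$$R_T(\theta)=\mathbf E_\theta\|T-\theta\|^2,\qquad \bar R_T(\theta)=\sup_{a\preceq\theta}R_T(a),$$

$$R(\Theta)=\inf_T\sup_{\theta\in\Theta} R_T(\theta),\qquad I(\Theta)=\sup_{\theta\in\Theta} I(\theta).$$

On a solid class, $R_T$ and $\bar R_T$ have the same supremum.

Give the numbers $\min(|\theta_j|,\sigma_j)$ independent uniform signs. Any guess of one sign is wrong with probability at least $\mathbf P(z>1)>1/7$. This gives the classical bounds

$$I(\theta)\le7\bar R_T(\theta),\qquad I(\Theta)\le7R(\Theta)\quad\text{for solid }\Theta. \tag{10}$$

### 3.1. Direct model with an arbitrary solid class

In Sections 3.1 to 3.3, $\sigma_j=\eta$ for all $j$. The next result is a converse to Theorem 1. The same $\pi$ works for every $\theta$, so it also transfers the adaptation properties of $T$ to (2).

**Theorem 2.** *In the direct model, for every estimator $T$ and every $\varepsilon\in(0,1]$, there is a probability $\pi$ on the nonempty subsets such that, for all $\theta\in\mathbb R^n$,*

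$$\mathbf E\|\hat\theta^\pi-\theta\|^2\le(1+\varepsilon)\bar R_T(\theta)+\frac{C\log(2/\varepsilon)}{\varepsilon}\big(I(\theta)+\eta^2\big).$$

*In particular, for $\varepsilon=1$ the risk is at most $C(\bar R_T(\theta)+\eta^2)$.*

For a solid class define

$$\rho(\Theta)=\inf_{\pi:\ \sum_B\pi(B)\le1}\ \sup\{\|a\|:a\in\Theta\cap G_\pi\},$$

and let $R_1(\Theta)$ be the minimax risk among the estimators (2).

**Theorem 3.** *In the direct model, let $\Theta$ be solid, and write $R,R_1,I,\rho$ for the quantities attached to it. Then*

$$\rho-C\sqrt{I\log(2+R/I)}\ \le\ \sqrt R\ \le\ \sqrt{R_1}\ \le\ \rho+9\sqrt I .$$

*Hence $R\asymp R_1\asymp\rho^2+I$, with absolute constants. Along any sequence of problems with $I=o(R)$, or equivalently $I=o(\rho^2)$, we have $R\sim R_1\sim\rho^2$.*

The proofs use the duality between fractional covers and spread measures [20,7], together with posterior resampling as in [15]. The closest statistical use of these ideas known to us is [11]. It treats sets planted in Bernoulli noise, with a minimax result up to a constant. Sharp Gaussian thresholds under an overlap condition on the prior appear in [17]. Here the amplitudes may vary with the coordinate and with the signal, which is what allows arbitrary classes.

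By scaling, take $\eta=1$. Fix $\varepsilon\in(0,1]$ and put

$$\tau=\sqrt{2\log(2/\varepsilon)}>1,\qquad h(r)=(1+\varepsilon)r^2/2+\tau|r|.$$

For a vector $\theta$ with support $A$, let

$$K(\theta,B)=16^{-|A|}\,\mathbf 1_{B\subset A}\exp\Big(\sum_{j\in B}h(\theta_j)\Big).$$

**Lemma 2.** *Let $\nu$ be a finitely supported prior with $\mathbf E_\nu K(\theta,B)\le1$ for every nonempty $B$. Then its Bayes risk is at least $\mathbf E_\nu\|\theta\|^2-16\,\mathbf E_\nu|A|/\varepsilon$.*

*Proof.* The hypothesis holds trivially for $B=\emptyset$ as well. Draw $\theta$ from $\nu$, let $x=\theta+z$, and draw $\theta'$ from the posterior given $x$. The pair $(\theta,\theta')$ is exchangeable. The vector $z'=x-\theta'$ is standard Gaussian and independent of $\theta'$. Let $A'$ be the support of $\theta'$, and set

$$J=A\cap A',\qquad k=\mathbf E|A|,\qquad D=\mathbf E\|\theta'_J\|^2=\mathbf E\|\theta_J\|^2 .$$

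The Bayes risk equals $\mathbf E\|\theta\|^2-\mathbf E\langle\theta,\theta'\rangle\ge\mathbf E\|\theta\|^2-D$. It remains to bound $D$.

Let $\gamma$ be the standard Gaussian measure. Put $L_\theta(x)=\exp(\langle\theta,x\rangle-\|\theta\|^2/2)$ and $L=\sum_\theta\nu(\theta)L_\theta$. The law of $(\theta,\theta',x)$ is $\nu(\theta)\nu(\theta')L_\theta L_{\theta'}L^{-1}\,d\gamma$. Consider

$$Z=2^{-|A|}K(\theta',J)\,L(x)/L_{\theta'_J}(x).$$

The vectors $\theta$ and $\theta'_{A'\setminus A}$ have disjoint supports, so $\int L_\theta L_{\theta'}/L_{\theta'_J}\,d\gamma=1$. Thus

$$\mathbf EZ=\sum_{\theta,\theta'}\nu(\theta)\nu(\theta')2^{-|A|}K(\theta',J)\le\sum_\theta\nu(\theta)2^{-|A|}\sum_{B\subset A}\sum_{\theta'}\nu(\theta')K(\theta',B)\le1,$$

and consequently $\mathbf E\log Z\le0$.

Now $\mathbf E\log L(x)\ge0$, since it is a Kullback–Leibler divergence. Also $\log L_{\theta'_J}(x)=\|\theta_J'\|^2/2+\langle\theta'_J,z'\rangle$. Expanding $\log Z$, we obtain

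$$\frac{\varepsilon D}2\le k\log32+\mathbf E\sum_{j\in J}|\theta'_j|\,(|z'_j|-\tau)_+ .$$

By (8), $\mathbf E\sum_{j\in A'}(|z'_j|-\tau)_+^2\le k\varepsilon/2$. Since $J\subset A'$, the Cauchy–Schwarz inequality bounds the last term by $\sqrt{Dk\varepsilon/2}\le\varepsilon D/4+k/2$. Hence $D\le(4\log32+2)k/\varepsilon\le16k/\varepsilon$. ∎

We apply Lemma 2 to slightly shrunken vectors. For $a\in\mathbb R^n$, define

$$a^\circ_j=\operatorname{sign}(a_j)(|a_j|-\tau)_+/\sqrt{1+\varepsilon}.$$

Then $a^\circ\preceq a$, and

$$h(a_j^\circ)\le a_j^2/2,\qquad|\operatorname{supp}a^\circ|\le I(a),\qquad\|a\|\le\sqrt{1+\varepsilon}\,\|a^\circ\|+\tau\sqrt{I(a)}. \tag{11}$$

Put $H_\varepsilon(r,I)=\sqrt{(1+\varepsilon)(r+16I/\varepsilon)}+\tau\sqrt I$. By (11),

$$\|a^\circ\|^2\le r+16\,|\operatorname{supp}a^\circ|/\varepsilon\quad\Longrightarrow\quad\|a\|\le H_\varepsilon(r,I(a)). \tag{12}$$

If $0<I\le7r$, the choice $\varepsilon=\sqrt{I/(7r)}$ gives

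$$H_\varepsilon(r,I)\le\sqrt r+C\sqrt{I\log(2+r/I)}. \tag{13}$$

*Proof of Theorem 2.* Consider the signals at which $T$ clearly improves on the zero estimator:

$$\mathcal E=\{\theta:\ R_T(\theta)<\|\theta\|^2-16\,|\operatorname{supp}\theta|/\varepsilon\}.$$

By Lemma 2, every finitely supported prior $\nu$ on $\mathcal E$ satisfies $\max_{B\ne\emptyset}\mathbf E_\nu K(\theta,B)>1$. For each finite subset of $\mathcal E$, the minimax theorem for matrix games then provides a probability $\pi$ such that, on this subset,

$$\sum_{B\neq\emptyset}\pi(B)K(\theta,B)\ge1. \tag{14}$$

Each condition (14) is closed, and the simplex is compact. So one $\pi$ satisfies (14) on all of $\mathcal E$.

Let $a\in G_\pi$, and let $A$ be the support of $a^\circ$. By (11) and the definition of $G_\pi$,

$$\sum_{B\ne\emptyset}\pi(B)K(a^\circ,B)\le16^{-|A|}\sum_{\emptyset\neq B\subset A}e^{2|B|}<1.$$

Thus $a^\circ\notin\mathcal E$, and (12) applies with $r=R_T(a^\circ)$. Maximizing over $a\preceq\theta$, we get

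$$\rho_\pi(\theta)\le H_\varepsilon\big(\bar R_T(\theta),I(\theta)\big)\qquad\text{for all }\theta. \tag{15}$$

Here $\kappa_\pi=1$. By (3) and (15), the risk of $\hat\theta^\pi$ is at most

$$(1+\varepsilon)^2\big(\bar R_T(\theta)+16I(\theta)/\varepsilon\big)+(1+1/\varepsilon)(\tau+6)^2(I(\theta)+1).$$

Replacing $\varepsilon$ by $\varepsilon/3$ proves the first assertion. The second follows from (10). ∎

*Proof of Theorem 3.* Since $\Theta$ is solid, $\sup_\Theta\rho_\pi=\sup\{\|a\|:a\in\Theta\cap G_\pi\}$. Apply (15) to estimators whose maximal risks tend to $R$. This gives $\rho\le H_\varepsilon(R,I)$ for every $\varepsilon$, and the first inequality follows from (10) and (13).

If $I\ge1$, the last inequality follows from (3). If $I<1$, then $\|\theta\|^2\le I$ on $\Theta$, and we use $\pi=0$, which gives the zero estimator. The remaining assertions follow from these inequalities and (10). ∎

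### 3.2. Structured sparsity

Let $\mathcal S$ be any family of subsets of $\{1,\dots,n\}$, and let $k\ge1$ be the largest size of a member. Let $\Theta_{\mathcal S}$ consist of the vectors whose support is contained in a member of $\mathcal S$. No assumption is made on how the members overlap.

**Theorem 4.** *In the direct model, $R(\Theta_{\mathcal S})\asymp\eta^2(k+\log|\mathcal S|)$ with absolute constants. If $k=o(\log|\mathcal S|)$, then*

$$R(\Theta_{\mathcal S})=(2+o(1))\,\frac{\sigma^2\log|\mathcal S|}{n}.$$

*Both bounds are attained by (2), with $\pi$ uniform on the nonempty members of $\mathcal S$.*

*Proof.* Take $\eta=1$, so that $I(\Theta_{\mathcal S})=k$. For the uniform $\pi$, (5) gives $\rho_\pi^2\le2\log|\mathcal S|+4k$ on $\Theta_{\mathcal S}$. By Theorems 1 and 3, it suffices to prove that $\rho^2(\Theta_{\mathcal S})\ge2\log|\mathcal S|-7k$.

Fix any $\pi$ of total mass at most one. We may assume that each index in $\bigcup\mathcal S$ lies in some $B$ with $\pi(B)>0$, since otherwise $\Theta_{\mathcal S}\cap G_\pi$ is unbounded. For $S\in\mathcal S$, run (1) with the finite values $u_j=\lambda_j\mathbf 1_{j\in S}$. By Lemma 1,

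$$u\in\Theta_{\mathcal S}\cap G_\pi,\qquad(1-e^{-2})\sum_{j\notin S}w_j\le1+k.$$

In this run, $w_j$ depends only on $S\cap\{1,\dots,j-1\}$. Hence the numbers

$$Q(S)=\prod_{j\in S}\frac{w_j}{1+w_j}\prod_{j\notin S}\frac1{1+w_j}$$

are probabilities of distinct outcomes of one sequence of coin tosses. So some $S\in\mathcal S$ has $Q(S)\le1/|\mathcal S|$. For this $S$,

$$\log|\mathcal S|\le\sum_{j\in S}(\lambda_j^2/2+\log2)+\sum_{j\notin S}w_j\le\frac{\|u\|^2}2+\frac{7k}2.\qquad∎$$

For example, let $n=m^2$ and consider $m\times m$ matrices supported on an $r\times r$ submatrix. If $r=o(\log m)$, the minimax risk is $(4+o(1))\eta^2r\log m$.

The weights must depend on the data. Take $N$ disjoint blocks of size $\lceil\log N\rceil$ as the family $\mathcal S$, so that $R\asymp\eta^2\log N$. With deterministic weights there are two cases.

- Every block contains a weight $\lambda_j\le\sqrt{\log N}$. Then the risk at zero exceeds $\eta^2N^{1/3}$ for large $N$.
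- All the weights of some block exceed $\sqrt{\log N}$. Then large coefficients on this block give a maximal risk of at least $\eta^2\log^2N$.

So deterministic weights, including those of [13], lose a logarithmic factor on this class.

### 3.3. Permutation invariant classes

Set $\pi^*(B)=2^{-|B|}\binom n{|B|}^{-1}$. Then $w_j$ is a fixed linear combination of the coefficients of the polynomial $(1+X)^{n-j}\prod_{i<j}(1+v_iX)$. Updating this polynomial computes all the weights in $O(n^2)$ operations.

**Theorem 5.** *In the direct model, for every solid, permutation invariant class $\Theta$, with $R=R(\Theta)$ and $I=I(\Theta)$,*

$$\sup_{\theta\in\Theta}\big(\mathbf E\|\hat\theta^{\pi^*}-\theta\|^2\big)^{1/2}\le\sqrt R+C\sqrt{I\log(2+R/I)}+6\eta .$$

*Proof.* Take $\eta=1$ and $a\in\Theta\cap G_{\pi^*}$. Let $k=|\operatorname{supp}a^\circ|$, and let $\theta$ be a uniform random permutation of $a^\circ$. For $|B|=m\ge1$, (11) gives

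$$16^k\,\mathbf EK(\theta,B)\le\binom nm^{-1}\sum_{J\subset\operatorname{supp}a^\circ,\ |J|=m}e^{\|a_J\|^2/2}\le\binom km(2e^2)^m\le(1+2e^2)^k\le16^k .$$

Let $r$ be the Bayes risk of this prior. Lemma 2 and (12) yield

$$\|a\|\le H_\varepsilon(r,I(a)). \tag{16}$$

The prior is carried by $\Theta$, so $r\le R$. We conclude by (10), (13) and (3). ∎

We now return to the balls of [13].

**Corollary.** *In the direct model, fix $s,M,\sigma>0$ and set*

$$p=\frac2{2s+1},\qquad r_n=M\Big(\frac{4s}{2s+1}\,\frac{\sigma^2\log n}n\Big)^{2s/(2s+1)}.$$

*Let $\hat f_n=\sum_j\hat\theta_j^{\pi^*}\varphi_j$, which depends neither on $s$ nor on $M$. For every $\delta>0$ there is $c>0$ such that, for large $n$ and uniformly over $\sum_j|\theta_j|^p\le M$,*

$$\mathbf E\|\hat f_n-f_0\|_n^2\le(1+\delta)r_n,\qquad\mathbf P\big(\|\hat f_n-f_0\|_n^2>(1+\delta)r_n\big)\le2e^{-cnr_n}.$$

The minimax risk on this ball is asymptotic to $r_n$ [4]. The failure probability in [13] is polynomial in $n$, whereas $nr_n$ grows faster than $n^{1/(2s+1)}$.

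*Proof.* Put $\lambda^2=(2-p)\log n$. For $|B|=m\ge1$,

$$2\log(1/\pi^*(B))+4m\le2m\log(n/m)+8m\le m(\lambda^2+8)+ne^{-\lambda^2/2}.$$

Apply (5) with $B=\{j:\theta_j^2>\eta^2(\lambda^2+8)\}$, or use $\rho_{\pi^*}(\theta)\le\|\theta\|$ if this set is empty. We obtain

$$\rho_{\pi^*}^2(\theta)\le M\big(\eta^2(\lambda^2+8)\big)^{1-p/2}+\eta^2n^{p/2}=(1+o(1))r_n .$$

Also $I(\theta)+\kappa_{\pi^*}\le M\eta^{2-p}+\eta^2=o(r_n)$. Now use (3), and (4) with $q=cnr_n$. ∎

### 3.4. Mildly ill-posed inverse model

Theorems 2 and 3 are proved for equal variances only. In the inverse model we obtain adaptation up to a constant under a symmetry assumption on the class.

Number the singular values so that $b^{-1}j^{-t}\le b_j\le bj^{-t}$, for some $t\ge0$ and $b\ge1$. The recursion (1) is still run in order of decreasing variance. Cut $\{1,\dots,n\}$ into the dyadic blocks $D_l=\{j:2^l\le j<2^{l+1}\}$, merging an incomplete last block with its predecessor. Let $\pi_l^*$ be the set function of Section 3.3 on $D_l$. Set

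$$\pi(B)=2^{-(2t+1)l}\pi_l^*(B)\quad\text{if }B\subset D_l,$$

and $\pi(B)=0$ if $B$ meets several blocks.

**Theorem 6.** *Under these assumptions, for every solid class $\Theta$ that is invariant under permutations within each block,*

$$\sup_{\theta\in\Theta}\mathbf E\|\hat\theta^\pi-\theta\|^2\le C_{t,b}\big(R(\Theta)+\eta^2\big).$$

*Proof.* Constants here depend on $t$ and $b$. On $D_l$, each $\sigma_j$ is comparable to $\eta_l=\min_{j\in D_l}\sigma_j\asymp\eta2^{tl}$. In particular $\kappa_\pi\le C\eta^2$.

For nonempty $B\subset D_l$ we have $1/\pi_l^*(B)\ge|D_l|\ge2^l$, and hence

$$\log(1/\pi(B))\le(2t+2)\log(1/\pi_l^*(B)).$$

Let $a\in\Theta\cap G_\pi$. For a constant $c\in(0,1]$, each $ca_{D_l}$ therefore lies in the set $G_{\pi_l^*}$ defined with noise level $\eta_l$. By (16) with $\varepsilon=1$, there is a prior on the permutations of a shrunken copy of $a_{D_l}$ whose Bayes risk $\beta_l$, at noise level $\eta_l$, satisfies

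$$\|a_{D_l}\|^2\le C\Big(\beta_l+\sum_{j\in D_l}\min(a_j^2,\sigma_j^2)\Big).$$

The product of these priors is carried by $\Theta$. Since $\sigma_j\ge\eta_l$ on $D_l$, its Bayes risk is at least $\sum_l\beta_l$. Thus $\|a\|^2\le C(R(\Theta)+I(\Theta))$, and the result follows from (3) and (10). ∎

Theorem 6 covers the classes of Theorem 2 of [13],

$$X_{s,p}=\Big\{\theta:\ \sum_jj^{p(s+1/2-1/p)}|\theta_j|^p\le1\Big\},\qquad s>0,\quad0<p\le2.$$

Indeed, replacing $j$ by $2^l$ on $D_l$ places $X_{s,p}$ between two fixed dilates of a block invariant solid class. For $c\ge1$ we have $R(c\Theta)\le c^2R(\Theta)$, as one sees by dividing the data by $c$ and adding independent noise. When $\eta\le1$, the term $\eta^2$ is absorbed by (10). One estimator thus attains the minimax order on every $X_{s,p}$, with no extra logarithm and with a constant depending on $s,p,t,b$. For Besov bodies such rate adaptation was already obtained with a complexity penalty in [10]. Theorem 6 gives it for every block invariant solid class.
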